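# Interval Universal Approximation Fails for Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The *interval universal approximation* (IUA) theorem of Wang, Albarghouthi, Prakriya and Jha says that every continuous function can be approximated by a neural network on which interval analysis is almost exact. Classical universal approximation extends to derivatives. We show that IUA does not, even up to a constant factor.

There is a continuously differentiable function on the unit square such that, along every sequence of networks converging to it, the interval enclosure of the gradient becomes arbitrarily wide. This holds for both forward- and reverse-mode interval differentiation, for any width and depth, and for a class of activations that includes ReLU, sigmoid, tanh, ELU and softplus.

For $1$-Lipschitz functions of two variables at accuracy $\delta$, the worst-case enclosure width in forward mode lies between $\Omega(\sqrt{\log(1/\delta)})$ and $\exp(O(\sqrt{\log(1/\delta)}))$. In reverse mode it is at least a power of $1/\delta$. With one variable, neither mode loses anything.

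## 1 Introduction

**Universal approximation and intervals.** Interval analysis verifies a neural network by propagating lower and upper bounds through it. It is often imprecise on a given network, but the imprecision can be designed away. Baader et al. (2020) proved that every continuous function on a compact domain has a ReLU approximator whose interval bounds are nearly tight on all boxes. Z. Wang et al. (2022) extended this to other activations and called it the IUA theorem.

**Interval analysis of gradients.** Lipschitz bounds, monotonicity and Sobolev error bounds are properties of the gradient. A standard way to verify them is to run automatic differentiation on intervals, either forward (Weng et al., 2018; Laurel et al., 2022) or in reverse (S. Wang et al., 2018; Gründler et al., 2026). Networks can approximate a function together with its gradient (Hornik et al., 1990), which suggests the following strengthening of IUA.

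> Can every $C^1$ function be approximated by networks whose interval gradient enclosures are close to the true range of its gradient?

**The answer is no.** Much weaker statements fail too. Suppose that we test only one box, give the analysis the exact range of every neuron, and ask only that the enclosure stay *bounded* as the approximation error tends to zero. With two or more inputs, this is still impossible.

**The role of depth.** Depth makes the question difficult, because a deep network can create arbitrarily many oscillations without widening its enclosure. It does so by sweeping inward from the boundary of the domain, and on a line this produces every Lipschitz function. In the plane, we show that a sweep is locally one-dimensional at most points. It therefore cannot produce many different frequencies on neighboring strips.

**Contributions.**

1. We prove that IUA fails for gradients by an unbounded factor, for networks of any size. (Section 3)
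2. For forward mode, we prove a lower bound of order $\sqrt{\log(1/\delta)}$ for an explicit function. (Section 4)
3. For reverse mode, we prove a polynomial lower bound. (Section 5)
4. We show that two inputs are needed, and that forward mode has a subpolynomial upper bound in the plane. The two modes thus differ in expressive power. (Section 6)

## 2 Interval Differentiation of Neural Networks

Throughout, $Q=[0,1]^2$, and $B(p,\rho)$ is a closed disc. Distances and Lipschitz constants are Euclidean. We write $y_+=\max(y,0)$ and $y_-=y_+-y$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1 Networks and Gradient Enclosures

**Definition 2.1 (S-shaped activations).** A function $t:\mathbb R\to\mathbb R$ is *S-shaped* if it is nondecreasing, Lipschitz, convex to the left of some $y_0\in[-\infty,\infty]$, and concave to the right of $y_0$.

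This covers leaky ReLU and all seven activations listed by Z. Wang et al.: sigmoid, tanh, softsign, ReLU, ELU, softplus and smooth ReLU.

**Definition 2.2 (Networks).** A network consists of functions
$$z_v(x)=a_v\cdot x+c_v+\sum_{u<v}w_{vu}\,t_u(z_u(x)),\qquad v=1,\dots,M,$$
where each $t_u$ is S-shaped. Its output is $N=z_M$, and the other neurons are *hidden*. It *$\delta$-approximates* $f$ if $|N-f|\le\delta$ on the domain of $f$.

Skip connections and shared neurons are unrestricted.

**Definition 2.3 (Gradient enclosures).** For each hidden neuron $u$, let $S_u$ be a nonempty compact interval containing every difference quotient of $t_u$ on the range of $z_u$ over the domain. Using coordinatewise interval arithmetic, define
$$\text{forward mode:}\quad D_v=a_v+\sum_{u<v}w_{vu}S_uD_u,\qquad \nabla^{\to}N=D_M;$$
$$\text{reverse mode:}\quad A_M=[1,1],\quad A_u=S_u\sum_{v>u}w_{vu}A_v,\qquad \nabla^{\leftarrow}N=\sum_v a_vA_v.$$
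The width $\operatorname{wid}D$ of a box $D$ is the sum of its side lengths.

By the chain rule, both boxes contain $\nabla N$ almost everywhere on the domain. Our lower bounds hold for every valid choice of the $S_u$, including the tightest. Our upper bounds use *plain* networks, in which every activation is ReLU and every $S_u$ is $[0,1]$.

### 2.2 Two Facts About ReLU

The first lemma lets us restrict attention to plain networks.

**Lemma 2.4.** Every network on $Q$ is a uniform limit of plain networks whose forward and reverse enclosures are contained in its own.

*Proof.* If $z_u$ is constant on $Q$, replace $t_u$ by an affine function with the same value there and with slope in $S_u$.

Otherwise, let $0\le\alpha\le\beta$ be the essential infimum and supremum of $t_u'$ on $z_u(Q)$, so that $[\alpha,\beta]\subseteq S_u$. The superlevel sets of $t_u'$ are intervals. Discretizing the levels shows that, on $z_u(Q)$, the function $t_u$ is a uniform limit of functions
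$$y\mapsto \text{const}+\alpha y+\sum_j p_j\operatorname{clip}_j(y),\qquad p_j\ge0,\quad\sum_jp_j=\beta-\alpha .$$
Here each clip has the form $b-(b-a-(y-a)_+)_+$ with $a\le b$. These replacements are $\beta$-Lipschitz on $\mathbb R$, so induction on $v$ gives uniform convergence of the networks.

In either mode, the replacement sends an interval $I$ to
$$\alpha I+(\beta-\alpha)[0,1]I=[\alpha,\beta]I\subseteq S_uI.$$
Finally, substitute the linear terms into later neurons. This cannot enlarge an enclosure, since $w(I+I')=wI+wI'$ and $(w+w')I\subseteq wI+w'I$. ∎

The second lemma is a discrete form of Kato's inequality (Kato, 1972), with a remainder that measures the nonconvexity of the sublevel sets.

**Lemma 2.5.** Given vectors $v_j$ and weights $\lambda_j\ge0$ summing to $1$, put
$$Lg(x)=\sum_j\lambda_jg(x+v_j)-g(x),\qquad Vg(x)=\Big(\min_jg(x+v_j)-g(x)\Big)_+ .$$
Then $|L(g_+)|+2V(g_-)\le|Lg|+L(g_-)$ at every point.

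*Proof.* Since $|y|=y+2y_-$, the claim is that $(L(g_+))_-+V(g_-)\le(Lg)_-$. Put $a=g(x)$ and $a_j=g(x+v_j)$. We have
$$a_+-\sum\lambda_j(a_j)_+\le a_+-\Big(\sum\lambda_ja_j\Big)_+\le\Big(a-\sum\lambda_ja_j\Big)_+,$$
which settles the case $V(g_-)=0$. If $V(g_-)>0$, all $a_j$ are negative. Then $(L(g_+))_-=a_+$, while $(Lg)_-\ge a_+-a_-+\min_j(a_j)_-$. ∎

## 3 The Impossibility Theorem

The tightest box around the gradients of a $1$-Lipschitz function on $Q$ has width at most $4$. Interval differentiation cannot come within a constant factor of this.

> **Theorem 3.1 (Lower bounds).** For every sufficiently small $\delta>0$:
>
> 1. There is a $1$-Lipschitz $f:Q\to\mathbb R$ such that every network $N$ that $\delta$-approximates $f$ has $\operatorname{wid}\nabla^\to N\ge c\sqrt{\log(1/\delta)}$.
> 2. There is a $1$-Lipschitz $f:Q\to\mathbb R$ such that every network $N$ that $\delta$-approximates $f$ has $\operatorname{wid}\nabla^\leftarrow N\ge c\,\delta^{-1/130}$.

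It follows that a single function defeats both modes.

**Corollary 3.2 (No IUA for gradients).** Let $m\ge2$.

1. There is $f\in C^1([0,1]^m)$ such that both enclosure widths tend to infinity along every sequence of networks converging uniformly to $f$.
2. For every $K$, there are $\delta>0$ and a polynomial $f$, with $|\nabla f|\le1$ on $[0,1]^m$, such that every $\delta$-approximating network has both widths greater than $K$.

*Proof.* First let $m=2$ and fix a mode. Let $F_K\subseteq C^1(Q)$ consist of the uniform limits of networks of enclosure width at most $K$. This set is closed, convex and symmetric.

If $F_K$ had an interior point, it would contain a ball around $0$. By scaling and mollification, all $1$-Lipschitz functions would then be approximable with one common bound on the width, contradicting Theorem 3.1. So $F_K$ is nowhere dense. Statement (1) follows from Baire's theorem, and statement (2) from the density of polynomials in $C^1(Q)$.

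For $m>2$, use the same functions of $(x_1,x_2)$. Setting the other inputs to zero keeps the $S_u$ valid and projects each enclosure onto its first two coordinates. ∎

The next theorem limits how far Theorem 3.1 can be strengthened.

**Theorem 3.3 (Upper bounds).** Let $0<\delta<1/2$.

1. Suppose all difference quotients of $f:[0,1]\to\mathbb R$ lie in $[\alpha,\beta]$. For each mode, some plain network $\delta$-approximates $f$ and has enclosure contained in $[\alpha,\beta]$.
2. Every $1$-Lipschitz $f:Q\to\mathbb R$ is $\delta$-approximated by a plain network with $\operatorname{wid}\nabla^\to N\le\exp(C\sqrt{\log(1/\delta)})$.

## 4 Proof of the Forward-Mode Bound

We rewrite the network as a tree and follow a random path down from its root. The path determines a shrinking sequence of convex sets. We then study a small disc in three steps.

1. While the disc is inside these sets, almost no fine oscillation is created in it.
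2. While their boundary crosses the disc, almost no oscillation is created along the boundary, unless a corner passes nearby.
3. A Lipschitz function that is nearly affine in one direction cannot oscillate at many different scales on neighboring strips.

### 4.1 Cut Trees and the Random Descent

A *cut tree* is a finite expression built from $1$-Lipschitz affine functions using two kinds of node:

- an *average* takes a convex combination of its children;
- a *cut* maps its child $g$ to $\max(g,\ell)$ or $\min(g,\ell)$, where $\ell$ is affine and $1$-Lipschitz.

Cut trees compute $1$-Lipschitz piecewise affine functions on $\mathbb R^2$. The class is closed under negation and under adding constants.

**Lemma 4.1.** Every plain network satisfies $N=\text{affine}+(\operatorname{wid}\nabla^\to N)\,g$ for some cut tree $g$.

*Proof.* Put $E_v=[0,1]D_v$, a box containing $0$ and $D_v$. Hidden neurons with $E_v=\{0\}$ are constant and can be absorbed into biases. By positive homogeneity, rescale the others so that $\operatorname{wid}E_v=1$.

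Let $b_v$ and $b_v'$ be the centers of $E_v$ and $D_v$, and put $y_v=(z_v)_+-b_v\cdot x$. Centers and widths add under interval addition, so
$$z_v-b'_v\cdot x=c_v+\sum_uw_{vu}y_u,\qquad\sum_u|w_{vu}|=\operatorname{wid}D_v .\tag{1}$$
For hidden $v$ we have $|b_v|\le1$ and $|b_v'-b_v|\le1-\operatorname{wid}D_v$. Also,
$$y_v=\max\Big(c_v+(b_v'-b_v)\cdot x+\sum_uw_{vu}y_u,\ -b_v\cdot x\Big).$$
Up to a constant, the first argument is an average of the $\pm y_u$ and a $1$-Lipschitz linear function. By induction, each $y_v$ is a cut tree. Now apply (1) with $v=M$. ∎

**The descent.** Start at the root of a cut tree, with its function $g_0$ and the set $H_0=Q$.

- At an average, choose the child $g_{i+1}$ at random according to the coefficients, and put $H_{i+1}=H_i$.
- At a cut, let $g_{i+1}$ be the child, and put
$$H_{i+1}=\operatorname{conv}\{x\in H_i:g_{i+1}(x)=g_i(x)\},\qquad\kappa_i=|g_i-g_{i+1}|.$$

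The descent *ends* at a leaf, or at a cut for which $H_{i+1}$ would be empty. In both cases $g_i$ is affine on $H_i$. Cuts involve no randomness, so $H_{i+1}$ is always known at time $i$.

### 4.2 Probes

We need a substitute for the value $g_i(q)$ that changes little over all the cuts together. We use the barycentric coordinates of Wachspress (see Warren et al., 2007).

Let $q$ be an interior point of $H_i$, and let $u=(\cos\phi,\sin\phi)$. Let $x_i(\phi)$ maximize $x\cdot u$ over $H_i$; it is unique for almost every $\phi$. Define
$$h_i(\phi)=(x_i(\phi)-q)\cdot u,\qquad Z_i=\int_0^{2\pi}h_i^{-2}\,d\phi,\qquad d\pi_i=Z_i^{-1}h_i^{-2}\,d\phi .$$
The *probe* at $q$ is
$$P_i(q)=\int g_i(x_i(\phi))\,d\pi_i .$$
Almost everywhere, $x_i-q=h_iu+h_i'u'$, and so $(x_i-q)h_i^{-2}=-(u'/h_i)'$. Hence $\int x_i\,d\pi_i=q$. That is, probes reproduce affine functions.

Three properties follow at once:

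- $|P_i(q)-g_i(q)|\le\sqrt2$.
- At an average, $P_i(q)$ is the conditional mean of $P_{i+1}(q)$.
- $P_i(q)\ge\ell(q)$ at a max cut, and $P_i(q)\le\ell(q)$ at a min cut.

**Lemma 4.2.** Let $0<\rho<1/2$, and let the sums below range over the cuts $i$ with $B(q,\rho)\subseteq H_{i+1}$. Then:

1. On every run, $\sum|P_{i+1}(q)-P_i(q)|\le C\log(1/\rho)$.
2. $\mathbb E\sum\kappa_i(q)\le C\log(1/\rho)$.

*Proof.* We treat max cuts; min cuts are symmetric.

*Statement (1).* Put $G=g_{i+1}-\ell$, so that $g_i-\ell=G_+$ and $H_{i+1}=\operatorname{conv}(H_i\cap\{G\ge0\})$. We claim that, whenever both maximizers are unique,
$$G_+(x_i(\phi))=G(x_{i+1}(\phi)).\tag{2}$$
If $G(x_i)\ge0$, then $x_{i+1}=x_i$. Suppose $G(x_i)<0$. The extreme point $x_{i+1}$ lies in $\{G\ge0\}$. If $G(x_{i+1})>0$, moving slightly toward $x_i$ would stay in $H_{i+1}$ and increase $x\cdot u$. So both sides of (2) are zero.

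Call the common value $\gamma(\phi)$. Its values lie in an interval of length $2\sqrt2$. Since probes reproduce $\ell$,
$$P_{i+1}(q)-P_i(q)=\int\gamma\,d(\pi_{i+1}-\pi_i).$$
From $h_{i+1}\le h_i$ we get $\pi_{i+1}\ge(Z_i/Z_{i+1})\pi_i$. The absolute value of the integral is therefore at most
$$3(1-Z_i/Z_{i+1})\le3\log(Z_{i+1}/Z_i).$$
This telescopes, and $\pi\le Z_i\le2\pi/\rho^2$ throughout.

*Statement (2).* Let $Y_i=|g_i(q)-P_i(q)|\in[0,\sqrt2]$. At an average, $Y_i$ is at most the conditional mean of $Y_{i+1}$. At a max cut with $\kappa_i(q)>0$, we have
$$g_{i+1}(q)<g_i(q)=\ell(q)\le P_i(q).$$
Thus every cut in the sum satisfies
$$Y_{i+1}\ge Y_i+\kappa_i(q)-|P_{i+1}(q)-P_i(q)|.$$
Sum these inequalities, take expectations, and use statement (1). ∎

### 4.3 Measuring Oscillation

Fix a large integer $n$, and set
$$\theta=8^{-n},\quad d=\theta^4,\quad\rho=\theta^6,\quad r=\theta^{14},\quad\varepsilon_k=2^{-k}r\quad(1\le k\le n).$$
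Let $\chi_k$ be the indicator of the horizontal strips on which $\lfloor x_2/r\rfloor\equiv k\pmod n$. Write
$$\Delta_vg(x)=\frac{g(x+v)-2g(x)+g(x-v)}{|v|}.$$
If $g$ is $1$-Lipschitz, then $|\Delta_vg|\le2$.

For $p\in Q'=[1/4,3/4]^2$, let $\psi_p$ be a fixed smooth probability density, translated and rescaled to have support in $B(p,\rho/4)$. Define the seminorm
$$\Psi_p(g)=\sum_{k=1}^n\int\psi_p\,\chi_k\,|\Delta_{\varepsilon_ke_1}g| .$$
It measures horizontal oscillation near $p$, using scale $\varepsilon_k$ on the strips of type $k$.

**Proposition 4.3.** For every cut tree $g$, the mean of $\Psi_p(g)$ over $p\in Q'$ is at most $C/\sqrt n$.

The proof takes four lemmas. For fixed $p$, let $T$ be the first time $i$ at which the descent ends or $B(p,\rho)\not\subseteq H_{i+1}$. Note that $B(p,\rho)\subseteq H_T$.

**Lemma 4.4 (Interior phase).** $\Psi_p(g_0)\le\mathbb E\,\Psi_p(g_T)+C\theta$.

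*Proof.* Averages are handled by the convexity of $\Psi_p$. At a cut, Lemma 2.5 applied to $\pm(g_{i+1}-\ell)$ gives
$$|\Delta_vg_i|\le|\Delta_vg_{i+1}|+\Delta_v\kappa_i .$$
Since $\chi_k$ is invariant under horizontal shifts,
$$\Psi_p(g_i)-\Psi_p(g_{i+1})\le\sum_k\int\chi_k\,\kappa_i\,\Delta_{\varepsilon_ke_1}\psi_p\le Cr\rho^{-4}\int_{B(p,\rho/2)}\kappa_i .$$
For $i<T$ and $q\in B(p,\rho/2)$, we have $B(q,\rho/2)\subseteq H_{i+1}$. By Lemma 4.2(2), the expected total error is at most $Cr\rho^{-2}\log(1/\rho)\le C\theta$. ∎

### 4.4 The Boundary Phase

If the descent ends at $T$, then $\Psi_p(g_T)=0$. Otherwise step $T$ is a cut, and we can choose a unit vector $\nu$ with
$$(x-p)\cdot\nu\le\rho\quad\text{for all }x\in H_{T+1}.$$
Let $\tau$ be a unit vector perpendicular to $\nu$, and put
$$q_\pm=p\pm d\tau-\theta d\,\nu .$$
These choices depend only on the descent up to time $T$.

Call $p$ a *corner* of the run if some $H_i$ with $i>T$ meets $B(p,\rho)$ but does not contain both discs $B(q_\pm,\rho)$.

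**Lemma 4.5 (Corners are rare).** The corners of any run lie in a set of area at most $C\theta$.

*Proof.* Let $p$ be a corner, witnessed by $H_i$ and $q\in\{q_-,q_+\}$. Some unit vector $\nu'$ satisfies $(x-q)\cdot\nu'\le\rho$ on $H_i$. Since $H_i$ meets $B(p,\rho)$, we get $(q-p)\cdot\nu'\ge-2\rho$. On the other hand, $(q-p)\cdot\nu=-\theta d$ and $|q-p|\le2d$. So the angle $\beta$ between $\nu$ and $\nu'$ is at least $\theta/4$. Moreover,
$$(x-p)\cdot\nu\le3d\quad\text{and}\quad(x-p)\cdot\nu'\le3d\qquad\text{on }H_i.\tag{3}$$

*Case 1: $\beta>\pi-\theta/4$.* By (3), $H_i$ lies in a strip of width $2\theta$. The first set of the run that lies in such a strip contains all later sets. Hence all corners in this case lie in one strip of width $2\theta+2\rho$.

*Case 2: $\beta\le\pi-\theta/4$.* Every unit vector $u$ on the short arc from $\nu$ to $\nu'$ is a nonnegative combination of them, with coefficients at most $8/\theta$. Writing $m_i(u)=\max_{H_i}x\cdot u$, we obtain
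$$-\rho\le m_i(u)-p\cdot u\le48d/\theta.\tag{4}$$
Fix equally spaced directions, with spacing between $\theta/16$ and $\theta/8$. The arc contains two consecutive ones, $u$ and $u'$.

For this pair, consider all $p\in Q'$ that satisfy (4) in both directions for some $i$. Use the coordinates $(\xi,\xi')=(p\cdot u,p\cdot u')$. Both $m_i(u)$ and $m_i(u')$ are nonincreasing in $i$. So two such points with equal $\xi+\xi'$ differ in $\xi$ by at most $96d/\theta$, since otherwise these two sequences would move in opposite directions.

The set therefore has area at most $Cd/\theta$ in these coordinates, and at most $Cd/\theta^2$ in the original ones. There are $O(1/\theta)$ pairs, giving a total of $Cd/\theta^3=C\theta$. ∎

Away from corners, the probes at $q_\pm$ prevent oscillation in direction $\tau$.

**Lemma 4.6 (Tangential flatness).** Condition on the descent up to $T$, and suppose it has not ended. Let $b$ be the conditional probability that $p$ is a corner. For $0<s\le n^2r$,
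$$\rho^{-2}\int_{B(p,\rho/2)}|\Delta_{s\tau}g_T|\le C(\theta+b).$$

*Proof.* **Step A: a functional on sequences.** We use a variant of truncated variation (Łochowski, 2008). Put $J=\lceil2\rho/s\rceil$. For a finite real sequence $\sigma$, let
$$U(\sigma)=\max\sum_a(\sigma_{j_a}-\sigma_{l_a}-4\theta),$$
where the maximum is over lists of at most $J$ pairs, possibly empty, with $j_1\le l_1\le j_2\le l_2\le\cdots$. Call the $j_a$ *high* indices and the $l_a$ *low* indices.

A maximizing list repeats no index, since we could otherwise drop a pair or merge two pairs and gain $4\theta$. This gives the following properties.

- **(U1)** $U$ is convex and is $1$-Lipschitz in each entry. Inserting entries cannot decrease it, and repeating an entry in place does not change it.
- **(U2)** Replacing an entry $y$ by a block with minimum $\le y$ and maximum $\ge y$ cannot decrease $U$.
- **(U3)** Deleting $\sigma_2$ does not decrease $U$ if $\sigma_1-4\theta\le\sigma_2\le\sigma_3$ or if $\sigma_3\le\sigma_2\le\sigma_1$.

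For (U3), suppose first that index $2$ is high. Move it to $3$ in the first case and to $1$ in the second. If it is low, it is paired with index $1$. Drop that pair in the first case, and move index $2$ to $3$ in the second.

Reversing and negating a sequence preserves $U$, so (U3) has a mirror image at the right end.

**Step B: a shrinking chord.** Let $I_T$ be a chord of $B(p,\rho)$ that is parallel to $\tau$ and meets $B(p,\rho/2)$. Continue the descent, with $I_{i+1}=I_i$ at averages and
$$I_{i+1}=\operatorname{conv}\{x\in I_i:g_{i+1}(x)=g_i(x)\}\subseteq H_{i+1}$$
at cuts. Let $\sigma^i$ be the sequence of slopes of $g_i$ along $I_i$, in direction $\tau$.

Stop at the first time $T'\ge T$ at which one of the following holds:

- the descent ends;
- $I_{T'+1}$ has at most one point;
- $H_{T'+1}$ does not contain both discs $B(q_\pm,\rho)$.

In the first two cases, $g_{T'}$ is affine on $I_{T'}$, so $U(\sigma^{T'})=0$. If only the third holds, then $p$ is a corner. All slopes lie in $[-1,1]$, so $\mathbb E\,U(\sigma^{T'})\le2Jb$. We claim that
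$$U(\sigma^T)\le2Jb+Cd^{-1}\log(1/\rho).\tag{5}$$
Whether $T'=T$ is known at time $T$, and (5) is immediate in that case. So assume $T'>T$.

**Step C: attaching the probes.** For $T\le i\le T'$, write $I_i=[\alpha_i,\beta_i]$ and define
$$\lambda_i=\frac{g_i(\alpha_i)-P_i(q_-)}d+2\theta,\qquad\lambda_i'=\frac{P_i(q_+)-g_i(\beta_i)}d-2\theta .$$
Let $U_i=U(\lambda_i,\sigma^i,\lambda_i')$. The two new entries have size at most $C/d$, so
$$U(\sigma^i)\le U_i\le U(\sigma^i)+C/d.\tag{6}$$
At an average, use a common subdivision of $I_i$ for all children. Then all entries are averaged, and $U_i$ is at most the conditional mean of $U_{i+1}$.

Now consider a cut at a time $i<T'$, and let $y$ be the slope of $\ell$ along $\tau$. Suppose $\alpha_{i+1}\ne\alpha_i$. Then $g_i=\ell$ on $[\alpha_i,\alpha_{i+1}]$. Since $|\alpha_i-q_--d\tau|\le2\theta d$,
$$\Big|\frac{\ell(\alpha_i)-\ell(q_-)}d-y\Big|\le2\theta .$$
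At a max cut, $P_i(q_-)\ge\ell(q_-)$ gives $\lambda_i-4\theta\le y$. Also $g_i\ge\ell$, so the slope of $g_i$ just after $\alpha_{i+1}$ is at least $y$. At a min cut, the same reasoning gives $y\le\lambda_i$, and the next slope is at most $y$. In both cases, (U3) lets us delete the entry for $[\alpha_i,\alpha_{i+1}]$. The right end is treated symmetrically.

What remains are the slopes of $g_i$ on $I_{i+1}$. On each maximal subinterval where $g_i\ne g_{i+1}$, the function $g_i$ is affine and the two functions agree at the endpoints. By (U2), we may replace these slopes by those of $g_{i+1}$. Hence
$$U_i\le U_{i+1}+|\lambda_{i+1}-\lambda_i|+|\lambda'_{i+1}-\lambda'_i| .$$
Because $g_{i+1}(\alpha_{i+1})=g_i(\alpha_{i+1})$,
$$d\,|\lambda_{i+1}-\lambda_i|\le|\alpha_{i+1}-\alpha_i|+|P_{i+1}(q_-)-P_i(q_-)|,$$
and similarly for $\lambda'$. The endpoints move by at most $2\rho$ in total. Summing over the cuts and using Lemma 4.2(1) and (6) proves (5).

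**Step D: second differences.** Take a maximal arithmetic progression of step $s$ in $I_T$. Let $y_1,y_2,\dots$ be the slopes of the secants of $g_T$ between consecutive points. By (U1) and (U2),
$$\sum_a(y_a-y_{a+1})_+\le U(\sigma^T)+4\theta J.$$
Since $|y_a|\le1$, it follows that $\sum_a|y_{a+1}-y_a|\le2U(\sigma^T)+8\theta J+2$.

The summands are the values of $|\Delta_{s\tau}g_T|$ at the inner points of the progression. Integrating over its offset and over the chords gives
$$\int_{B(p,\rho/2)}|\Delta_{s\tau}g_T|\le C\rho s\big(J(\theta+b)+d^{-1}\log(1/\rho)\big).$$
Finally, $sJ\le3\rho$ and $s\log(1/\rho)/(\rho d)\le C\theta$. ∎

### 4.5 Completing the Proof

**Lemma 4.7 (Separation of scales).** Let $g$ be $1$-Lipschitz and let $\tau=(\tau_1,\tau_2)$ be a unit vector. Suppose that $\rho^{-2}\int_{B(p,\rho/2)}|\Delta_{s\tau}g|\le\eta$ for all $0<s\le n^2r$. Then
$$\Psi_p(g)\le C(n^{-1/2}+3^n\eta).$$

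*Proof.* Put $G_k=\Delta_{\varepsilon_ke_1}g$.

*Case 1: $|\tau_2|\le1/n$.* After a change of sign, $|\tau-e_1|\le2/n$. Then $|G_k-\Delta_{\varepsilon_k\tau}g|\le4/n$, so $\Psi_p(g)\le4/n+Cn\eta$.

*Case 2: $|\tau_2|>1/n$.* Fix $k$ and $0<s\le n^2r$, and put $F_j(x)=G_k(x+js\tau)$ and $l=n^2$. Difference operators commute, and $n^4r+r\le\rho/4$. So for $1\le j<l$,
$$\int\psi_p|F_{j+1}-2F_j+F_{j-1}|\le C(s/\varepsilon_k)\eta\le Cn^22^n\eta .$$
The identity
$$F_1-F_0=\frac{F_l-F_0}l-\sum_{j=1}^{l-1}\frac{l-j}l(F_{j+1}-2F_j+F_{j-1})$$
then gives $\int\psi_p|F_1-F_0|\le4/n^2+Cn^42^n\eta$.

Translate the integration variable in $\Psi_p$ by $s\tau$. This changes $\psi_p$ by at most $Cs/\rho\le C/n$ in $L^1$. Therefore
$$\Psi_p(g)\le\sum_k\int\psi_p(x)\,\chi_k(x+s\tau)\,|G_k(x)|\,dx+C/n+C3^n\eta .$$
Average over $s\in[0,nr/|\tau_2|]$. Each $\chi_k$ averages to exactly $1/n$. By Cauchy–Schwarz, the first term becomes at most
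$$n^{-1/2}\Big(\sum_k\int\psi_pG_k^2\Big)^{1/2}.$$

It remains to bound this sum by a constant. On each horizontal line, continue $g$ by constants outside $|x_1-p_1|\le\rho$. This does not change $G_k$ on the support of $\psi_p$, and the derivative now has squared $L^2$ norm at most $2\rho$. The map from the derivative to $G_k$ is a Fourier multiplier of modulus
$$\frac{4\sin^2(\varepsilon_k\xi/2)}{|\varepsilon_k\xi|}\le\min\Big(|\varepsilon_k\xi|,\frac4{|\varepsilon_k\xi|}\Big).$$
The $\varepsilon_k$ are dyadic, so the squares of these moduli have bounded sum. By Plancherel's theorem, $\sum_k\int G_k^2\,dx_1\le C\rho$ on each line. Now use $\psi_p\le C\rho^{-2}$ and integrate over the lines meeting its support. ∎

*Proof of Proposition 4.3.* Lemmas 4.4, 4.6 and 4.7 give
$$\Psi_p(g_0)\le C\Big(n^{-1/2}+3^n\big(\theta+\Pr[p\text{ is a corner}]\big)\Big).$$
Average over $p$, apply Lemma 4.5, and recall that $\theta=8^{-n}$. ∎

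*Proof of Theorem 3.1(1).* The function
$$f(x)=\frac15\sum_{k=1}^n\chi_k(x)\,\varepsilon_k\sin\frac{\pi x_1}{\varepsilon_k}\,\sin^2\frac{\pi x_2}r$$
is $1$-Lipschitz. On the strips of type $k$,
$$|\Delta_{\varepsilon_ke_1}f|=\tfrac45|\sin(\pi x_1/\varepsilon_k)|\sin^2(\pi x_2/r).$$
The mean of $\psi_p$ over $p\in Q'$ equals $4$ on $[1/3,2/3]^2$. So the mean of $\Psi_p(f)$ is at least an absolute constant $c_0>0$.

Since $\varepsilon_n=2^{-43n}$, the largest $n$ with $\delta\le c_0\varepsilon_n/16$ is of order $\log(1/\delta)$. Use this $n$. By Lemma 2.4, it suffices to consider a plain network $N$ that $2\delta$-approximates $f$. The mean of $\Psi_p(N)$ is at least $c_0-8\delta/\varepsilon_n\ge c_0/2$. By Lemma 4.1 and Proposition 4.3, it is at most $Cn^{-1/2}\operatorname{wid}\nabla^\to N$. ∎

## 5 Proof of the Reverse-Mode Bound

We write the network as a sum of functions whose level sets are, on average, nearly convex at small scales. We then test it against a sign pattern that is nearly balanced on every convex set.

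### 5.1 A Budget for the Neurons

Fix a plain network. Let $\omega_v$ be the length of $A_v$, and put $\kappa_u=(z_u)_-$. Sums over $u$ range over hidden neurons. Since $\omega_M=0$,
$$W:=\operatorname{wid}\nabla^\leftarrow N=\sum_u\omega_u\|a_u\|_1 .$$

**Lemma 5.1.**

1. $N=\text{affine}+\sum_u\beta_u\kappa_u$, with $|\beta_u|\le\omega_u$.
2. If $\Phi$ is a seminorm that vanishes on constants, then
$$\sum_u\omega_u\big(\Phi(z_u)-\Phi((z_u)_+)\big)\le\sum_u\omega_u\Phi(a_u\cdot x).$$

*Proof. Statement (1).* Put $\beta_M=1$ and $\beta_u=\sum_{v>u}w_{vu}\beta_v$. By induction, $A_u$ contains both $\beta_u$ and $0$, so $|\beta_u|\le\omega_u$. Substitute $(z_u)_+=z_u+\kappa_u$ into the definition of $z_v$, multiply by $\beta_v$, and sum over $v$. The hidden $z_u$ cancel.

*Statement (2).* We have
$$\Phi(z_v)\le\Phi(a_v\cdot x)+\sum_u|w_{vu}|\Phi((z_u)_+).$$
Multiply by $\omega_v$ and sum. The definition of $A_u$ gives $\sum_v|w_{vu}|\omega_v\le\omega_u$. ∎

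We apply statement (2) twice. First let $\Phi$ be $\operatorname{osc}_X=\max_X-\min_X$, for a compact set $X$. Since $\operatorname{osc}_Xz=\operatorname{osc}_Xz_++\operatorname{osc}_Xz_-$,
$$\sum_u\omega_u\operatorname{osc}_X\kappa_u\le W\operatorname{diam}X.\tag{7}$$

Next, take $L$ and $V$ from Lemma 2.5, with $\sum\lambda_jv_j=0$ and $|v_j|\le R\le1/8$. Fix a smooth $\psi\ge0$, supported in $[1/8,7/8]^2$, with $\psi\ge1$ on $Q'$. The seminorm $\Phi(g)=\int\psi|Lg|$ vanishes on affine functions. Lemma 2.5 gives
$$2\int\psi\,V\kappa_u\le\Phi(z_u)-\Phi((z_u)_+)+\int\psi\,L\kappa_u .$$
In the last integral, subtract $\min_Q\kappa_u$ from $\kappa_u$ and move the translations onto $\psi$. Taylor's theorem then bounds it by $CR^2\operatorname{osc}_Q\kappa_u$. By Lemma 5.1(2) and (7),
$$\sum_u\omega_u\int_{Q'}V\kappa_u\le CWR^2.\tag{8}$$

### 5.2 A Pattern That Convex Sets Cannot Detect

Let $n$ be large and even, and split $Y=\{1,\dots,n\}^2$ into $2\times2$ blocks. The next lemma is a crude form of known discrepancy bounds for convex sets (see Beck, 1988).

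**Lemma 5.2.** There is $\mu:Y\to\{\pm1\}$ such that $\sum_y\mu(y)\ell(y)=0$ for every affine $\ell$, and $|\sum_{y\in Y\cap K}\mu(y)|\le n^{0.9}$ for every convex $K$.

*Proof.* On each block, independently choose one of the two checkerboard patterns at random. Both annihilate affine functions.

The set $Y\cap K$ is determined by the vertices of its convex hull. The edge vectors of this polygon are distinct integer vectors of total length at most $4n$, so there are $O(n^{2/3})$ of them (Jarník, 1926). Hence there are at most $\exp(Cn^{2/3}\log n)$ such sets.

Each set splits $O(n)$ blocks, and unsplit blocks contribute zero. By Hoeffding's inequality, it violates the bound with probability at most $2\exp(-cn^{0.8})$. A union bound finishes the proof. ∎

For $F:Y\to\mathbb R$, put
$$\mathcal V(F)=\sum\Big(\min_{j=1,2,3}F(y_j)-F(y_0)\Big)_+,$$
summed over the at most $n^8$ quadruples in $Y$ with $y_0\in\operatorname{conv}\{y_1,y_2,y_3\}$.

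By Carathéodory's theorem, $\{F>s\}$ has the form $Y\cap K$ with $K$ convex, except for a set of levels $s$ of measure at most $\mathcal V(F)$. Integrating over $s\in[\min F,\max F]$ gives
$$\Big|\sum_y\mu(y)F(y)\Big|\le n^{0.9}\operatorname{osc}_YF+n^2\,\mathcal V(F).\tag{9}$$

*Proof of Theorem 3.1(2).* Let $n$ be the largest even integer such that $r=n^{-13}\ge16\delta$. Extend $\mu$ periodically to $\mathbb Z^2$, and define the $1$-Lipschitz function
$$f(x)=\sum_{y\in\mathbb Z^2}\mu(y)\,\big(r/2-|x-ry|\big)_+ .$$
By Lemma 2.4, it suffices to consider a plain network $N$ that $(r/8)$-approximates $f$.

Put $F_{u,x}(y)=\kappa_u(x+ry)$. Applying (8) to each quadruple gives
$$\int_{[1/3,2/3]^2}\sum_u\omega_u\mathcal V(F_{u,x})\,dx\le CWn^{10}r^2 .$$
The points of this square within distance $r/4$ of $nr\mathbb Z^2$ form a set of area at least $c/n^2$. So one such point $x$ has $\sum_u\omega_u\mathcal V(F_{u,x})\le CWn^{12}r^2$.

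At this point, $\mu(y)f(x+ry)\ge r/4$ for all $y\in Y$. By Lemma 5.1(1), (9) and (7),
$$\frac{n^2r}8\le\sum_y\mu(y)N(x+ry)\le CW\big(n^{1.9}r+n^{14}r^2\big)\le CWn^{1.9}r .$$
Thus $W\ge cn^{0.1}\ge c\,\delta^{-1/130}$. ∎

## 6 Proof of the Upper Bounds

### 6.1 One Input

*Proof of Theorem 3.3(1).* **Forward mode.** The case $\alpha=\beta$ is trivial. Otherwise, rescale and add a linear function so that $[\alpha,\beta]=[-1,1]$. Approximate $f$ by a zigzag $h$ with slopes $\pm1$, and build $h$ from left to right, starting with its first affine piece.

Suppose $N$ agrees with $h$ up to some knot and has enclosure inside $[-1,1]$. Let $\ell$ be the next affine piece. If its slope is $1$, use $\ell+(N-\ell)_+$. If its slope is $-1$, use $\ell-(\ell-N)_+$. Since $N$ is $1$-Lipschitz, the new network equals $N$ before the knot and $\ell$ after it. Its enclosure lies in $1+[-2,0]$ or $-1-[-2,0]$, both of which equal $[-1,1]$.

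**Reverse mode.** Take a piecewise linear interpolant of $f$ with interior knots $x_1<\dots<x_k$ and slopes $s_0,\dots,s_k$. Put $y_1=(x-x_1)_+$ and $y_j=(y_{j-1}-x_j+x_{j-1})_+$. The interpolant is
$$N=f(0)+s_0x+\sum_j(s_j-s_{j-1})y_j .$$
By downward induction, $s_{j-1}+A_j$ is the convex hull of $s_{j-1},\dots,s_k$. The enclosure $s_0+A_1$ therefore lies in $[\alpha,\beta]$. ∎

### 6.2 Forward Mode in the Plane

*Proof of Theorem 3.3(2).* Let $\|g\|$ be the infimum of all $K$ such that $g$ is a uniform limit on $Q$ of plain networks with forward enclosure inside $[-K,K]^2$. This quantity is subadditive, homogeneous and lower semicontinuous, and $\|g_+\|\le\|g\|$.

By Section 6.1, a function of one coordinate has $\|g\|\le\operatorname{Lip}g$. For $|y|\le2$,
$$y^2=2\int_0^2\big((y-s)_++(-y-s)_+\big)\,ds .$$
Together with $4gh=(g+h)^2-(g-h)^2$, this gives
$$\|gh\|\le4(\|g\|+\|h\|)\qquad\text{whenever }|g|,|h|\le1.\tag{10}$$

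Let $\Lambda(y)=(1-|y|)_+$. Let $\Gamma(n)$ be the supremum of $\|g\|$ over the bilinear interpolants
$$g(x)=\sum_{i,j}c_{ij}\Lambda(nx_1-i)\Lambda(nx_2-j),\qquad|c_{ij}|\le1 .$$
By (10), $\Gamma(1)\le C$. We claim that for integers $R\ge2$,
$$\Gamma(nR)\le CR\,(\Gamma(n)+nR).\tag{11}$$

**Representing one block.** Let $a,b\in\{\pm1\}^R$ be independent and uniform. For a matrix $\mu$, put $X=\sum\mu_{ij}a_ib_j$. Applying Khintchine's fourth-moment bound twice gives $\mathbb EX^4\le9(\mathbb EX^2)^2$. By Hölder's inequality, $\mathbb E|X|\ge\|\mu\|_F/3$.

Now $\mathbb E|X|$ is the support function of the convex set $\{\mathbb E[s(a,b)\,ab^{\mathsf T}]:|s|\le1\}$. So this set contains the Frobenius ball of radius $1/3$. Hence every $R\times R$ matrix with entries in $[-1,1]$ equals $\mathbb E[s(a,b)\,ab^{\mathsf T}]$ for some function $s$ with $|s|\le3R$.

**Combining blocks.** Group the coefficients at resolution $nR$ into blocks, indexed by $(I,J)=(\lfloor i/R\rfloor,\lfloor j/R\rfloor)$ and padded with zeros. Represent each block as above by a function $s_{IJ}$. Split the blocks into nine classes according to $(I,J)\bmod3$.

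For one class, define
$$\alpha_a(x_1)=\sum_ia_{i\bmod R}\,\Lambda(nRx_1-i),$$
summing over the indices $i$ of that class. Define $\beta_b(x_2)$ in the same way. Both functions are bounded by $1$ and are $2nR$-Lipschitz.

Let $F_{a,b}$ be the interpolant at resolution $n$ that takes the value $s_{IJ}(a,b)$ at the $3\times3$ nodes centered at $(I,J)$, for each block of the class, and zero at any other node. These sets of nodes are disjoint, and $F_{a,b}$ is constant on the support of each block.

The contribution of the class to $g$ is therefore $\mathbb E[F_{a,b}\,\alpha_a\beta_b]$. By (10), it has $\|\cdot\|$ at most $12R(\Gamma(n)+16nR)$. This proves (11).

**Summing over scales.** Iterating (11) gives $\Gamma(R^j)\le C^{j+1}R^{j+1}$. Let $f_j$ interpolate $f$ at resolution $R^j$, so that $|f-f_j|\le2R^{-j}$. Then $f_j-f_{j-1}$ is an interpolant at resolution $R^j$ with coefficients at most $2R^{1-j}$ in absolute value. Since $\|f_0\|\le C$, summing over $j\le k$ gives $\|f_k\|\le C^{k+1}R^2$.

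Take $k=\lceil\sqrt{\log_2(4/\delta)}\rceil$ and $R=2^k$. Then $|f-f_k|\le\delta/2$ and $\|f_k\|\le\exp(C\sqrt{\log(1/\delta)})$. ∎

## 7 Related Work

**Interval universal approximation.** Hwang et al. (2025) extended the theorems of Baader et al. (2020) and Z. Wang et al. (2022) to floating-point networks. Mirman et al. (2021) and Baader et al. (2024) proved impossibility results for bounds on function values. Those results either demand exact analysis or restrict the network to one hidden layer. Theorem 3.1 concerns gradients, and it allows approximation, any depth, and any constant loss of precision.

**Certified Lipschitz approximation.** The closest earlier lower bounds are those of Huster et al. (2018) and Neumayer et al. (2022). They show that a bound on the product of the layers' $\infty$-norms bounds the second-order variation of a ReLU network along lines, at any depth. Our use of second differences and slope sequences builds on their observation.

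Their obstruction is one-dimensional, and by Theorem 3.3(1) it does not apply to interval differentiation. To our knowledge, Theorem 3.1 is the first unbounded, depth-independent gap for either mode.

The failure lies in the certificate. Networks whose true Lipschitz constant is at most $1$ are dense among $1$-Lipschitz functions (Eckstein, 2020). For universality with other Lipschitz certificates, see Anil et al. (2019) and Goujon (2026).

**Complexity of verification.** Z. Wang et al. (2022) show that approximating the range of a given network is computationally hard, and Jordan and Dimakis (2020) do the same for its Lipschitz constant. Such results obstruct efficient algorithms. Ours show that the desired networks do not exist, without any complexity assumption.

## 8 Conclusion

Interval universal approximation does not extend to first derivatives once there are two inputs. In the plane, forward mode loses an unbounded but subpolynomial factor, and reverse mode loses at least a polynomial one.

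The exact rates remain open: our forward bounds do not match, and we have not optimized the exponent $1/130$. The proofs do not cover nonmonotone activations such as GELU, or analyses that track relations between the derivatives of different neurons.
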